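# A Mountain-Pass Theorem for Safely Growing Probabilistic Controlled Invariant Sets in Linear MDPs with Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a *probabilistic controlled invariant set* (PCIS) can be enlarged from a known seed when data may be collected only inside the set certified so far. The model is a linear MDP with $d$ known continuous features on compact state and action constraints. The learner may randomize and may reset the state within its current set. Let $\mathcal C_\epsilon$ be the union of the compact sets joined to the seed by a continuous path of $(N,\epsilon)$-PCISs. Given a seed with safety margin $\gamma$, we construct a learner that, with high probability, uses only valid shields and certifies a superset of $\mathcal C_{\epsilon-\gamma}$ within $\widetilde O\big(d^2\epsilon(1+\epsilon\min\{N,d\})/\gamma^2\big)$ episodes. This bound involves no Lipschitz constant, state dimension, coverage condition, or path length. Conversely, for each state outside $\mathcal C_\epsilon$, the same MDP has a representation with $2d$ features under which no safe learner can reliably certify that state. For $d\ge3$, $\epsilon\le1/5$ and $\gamma\le\epsilon/2$, order $d^2\epsilon/\gamma^2$ episodes are needed in the worst case even without safety during learning. In this range, the rate is therefore optimal up to logarithms whenever $\epsilon\min\{N,d\}$ is bounded. The results are statistical, and we do not bound computation time.

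## I. Introduction

A reinforcement learning (RL) agent has to try actions whose consequences it does not know, and on a physical plant some of these trials are dangerous. A *shield* [4] limits the danger by confining the agent to a region where safe behavior is known to be possible. For stochastic systems, a natural region is an $(N,\epsilon)$-PCIS [2]. From each of its states, some policy remains in the set for $N$ steps with probability at least $1-\epsilon$.

When the dynamics are unknown, the shield and the data depend on each other. A larger shield needs new data, and the current shield restricts where those data can be taken. Hashimoto et al. [1] ask whether a PCIS can be built and enlarged in this situation. For linear Markov decision processes (MDPs) [3], they certify a candidate set on independent data and place this test in a loop that starts from a seed. Their analysis leaves open whether the loop enlarges the seed, where growth must end, and how much data it takes. It also does not require the certification data to be collected safely.

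We determine the extent and the cost of safe growth for learners that can randomize and reset the state within their current set. The limit is in general neither the maximal PCIS nor its connected component containing the seed. What matters is connectedness in the space of *sets*.

Define the risk of a set as the largest optimal exit probability among its states. Deform the seed continuously until it contains a target state $x$, and record the highest risk met on the way. The infimum over deformations is a mountain-pass level $\epsilon^*(x)$. If $\epsilon>\epsilon^*(x)$, then $x$ can be certified safely under every continuous linear representation of the MDP. If $\epsilon<\epsilon^*(x)$, this is impossible under some such representation.

**Table I. Regions reached by safe learning.**

| Approach | Model and access | What is guaranteed? |
|---|---|---|
| Grow/certify shielding [1] | Linear MDP, fresh hold-out data at each update | Validity of an accepted set |
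| Safe-set expansion [5]–[7] | Kernel models, Lipschitz bounds | A region generated by a Lipschitz expansion operator |
| Safe dynamics exploration [8] | Kernel dynamics, bounded noise, no resets | A connected family of safe policies |
| Equilibrium exploration [9] | Deterministic Lipschitz dynamics, resets | An equilibrium between model and feasible zone |
| **This work** | **Linear MDP, continuous features, randomization, resets inside the shield** | **All of $\mathcal C_{\epsilon-\gamma}$, with a converse outside $\mathcal C_\epsilon$** |

**Related work.** Table I lists the closest guarantees. In [5]–[7], the target region is defined through Lipschitz constants, and the sample bounds grow with its size or with the number of expansions. The method of [6] also needs a given Lyapunov function. Yang et al. [9] ask for the largest zone attainable by safe exploration and describe it by the equilibrium of an iteration. Our description uses only the true kernel and the seed.

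The closest positive result is that of Prajapat et al. [8], who cover the path component of the initially safe policies. We share their idea of propagating a certificate along a path. Their setting needs no resets, but their tolerances depend on Lipschitz constants compounded over the horizon. Our paths consist of invariant sets, so the safety constraint itself changes along the path.

Safe RL in linear MDPs was studied in [10] for instantaneous cost constraints. Zhang et al. [11] obtained nearly horizon-free regret $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$ over $K$ episodes without safety constraints. As in [11], we share every transition among all stages. We also use optimism over sequences of parameters [12], residual-based confidence tests [13], determinant doubling [14], and mixing with a known safe policy [15]. Our treatment of data reuse adapts the masking principle behind [16], [17]. Lemma 1 follows the classical construction of arcs in ordered spaces [18], and the lower bound adapts the hypercube argument for linear bandits [19, Ch. 24].

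In the model above, the paper makes three contributions.

- We identify the set that can be certified safely under every continuous linear representation, up to an arbitrarily small change of $\epsilon$ (Theorems 1 and 2).
- We reach this set with a number of episodes that is minimax optimal up to logarithms when $\epsilon\min\{N,d\}$ is bounded, in the parameter range of Theorem 3. This covers $N=1$, and every horizon when $\epsilon\le1/d$.
- We show that an adaptively growing set needs neither hold-out data nor a union bound over sets, provided that exit points stay hidden until the set contains them (Lemma 2).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_\Lambda^2=w^\top\Lambda w$, and $[z]_a^b=\min\{b,\max\{a,z\}\}$. The set $\mathbb B_\eta(A)$ consists of the points of $\mathcal X_S$ within distance $\eta$ of $A$. Compact sets carry the Hausdorff metric, and $\delta_y$ is the point mass at $y$. Sets, policies and learners are measurable, and minimizers over compact sets are selected measurably. The symbol $\widetilde O$ hides logarithmic factors.

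## II. Problem Setup

Let $\mathcal X\subseteq\mathbb R^n$ be a Borel state space, $\mathcal X_S\subsetneq\mathcal X$ a compact safety set, and $\dagger\in\mathcal X\setminus\mathcal X_S$ a fixed unsafe state. The action set $\mathcal U$ is a compact metric space, for instance a finite set. The kernel $\mathbb P$ is unknown.

**Assumption 1 (Linear MDP).** There are a known continuous map $\phi:\mathcal X_S\times\mathcal U\to\mathbb R^d$ and unknown signed measures $\nu=(\nu_1,\dots,\nu_d)$ on $\mathcal X$ such that
$$\mathbb P(\cdot\mid x,u)=\phi(x,u)^\top\nu(\cdot),\qquad \|\phi(x,u)\|\le1,\qquad\|\nu_i\|_{\rm TV}\le1 .$$

This is the model of [1], with Lipschitz continuity weakened to continuity. For $f:\mathcal X\to[0,1]$, put $\theta^f=\int f\,d\nu$. Then
$$\mathbb E[f(x')\mid x,u]=\phi(x,u)^\top\theta^f,\qquad\|\theta^f\|\le\sqrt d. \tag{1}$$

Fix $N\ge1$ and $\epsilon\in(0,1)$. Policies may be randomized and history dependent. For $\Omega\subseteq\mathcal X_S$, the *exit probability* of a policy from $x_0\in\mathcal X_S$ is the probability that $x_k\notin\Omega$ for some $1\le k\le N$. It is taken over both the dynamics and the policy's randomization.

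Let $q^\Omega(x,u)$ be the least exit probability from $x$ with first action $u$, and let $r^\Omega(x)=\min_uq^\Omega(x,u)$. By dynamic programming and (1), these values are attained by deterministic Markov policies, and $q^\Omega$ is linear in $\phi$. Hence $q^\Omega$ and $r^\Omega$ are continuous. Both are nonincreasing in $\Omega$.

**Definition 1 (PCIS and shield).** A set $\Omega\subseteq\mathcal X_S$ is an *$(N,\epsilon)$-PCIS* if $r^\Omega\le\epsilon$ on $\Omega$. A *shield* $(\Omega,\pi)$ is *valid at level $\epsilon$* if the policy $\pi$ has exit probability at most $\epsilon$ from every state of $\Omega$.

By monotonicity and continuity, finite unions and closures of PCISs are PCISs.

**Assumption 2 (Seed).** The learner knows a shield $(\Omega_0,\pi_0)$, with $\Omega_0$ nonempty and compact, that is valid at a known level $\epsilon_0<\epsilon$.

In each *episode*, the learner announces a shield $(\Omega,\pi)$ and an initial state in $\Omega$. The policy $\pi$ then runs for $N$ steps or until the state leaves $\Omega$.

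**Definition 2 (Safe learner).** A learner is *$\delta$-safe for $\phi$* if, for every kernel satisfying Assumptions 1 and 2 with the given features and seed, with probability at least $1-\delta$ all shields that it announces or outputs are valid at level $\epsilon$.

**Definition 3 (Continuation).** A *continuation at level $\epsilon$* is a continuous path $(\Gamma_s)_{s\in[0,1]}$ of nonempty compact $(N,\epsilon)$-PCISs with $\Gamma_0=\Omega_0$. The union of all sets on all such paths is denoted by $\mathcal C_\epsilon$.

**Example 1.** Let $\mathcal X_S=[0,1]$, $\Omega_0=\{0\}$ and $\mathbb P(\cdot\mid x,u)=(1-x)\delta_0+x\delta_1$. The maximal PCIS is the whole interval, which is connected. However, a PCIS that omits the point $1$ lies in $[0,\epsilon]$, and $\max\Gamma_s$ cannot jump along a continuation. Since the intervals $[0,s\epsilon]$ form a continuation, $\mathcal C_\epsilon=[0,\epsilon]$.

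**Problem 1.** Determine which states a $\delta$-safe learner can bring into its shield, and how many episodes this requires.

## III. Main Results

### A. The set that can be learned safely

For $\delta\in(0,1)$ and $\gamma\in(0,\epsilon-\epsilon_0]$, put $\kappa=\min\{N,d\}$ and $\iota=\log(3dN/(\gamma\delta))$.

**Theorem 1 (Safe growth).** Under Assumptions 1 and 2, Algorithm 1 below has all of the following properties with probability at least $1-\delta$.

1. Every announced shield, and the final shield, is valid at level $\epsilon$.
2. For an absolute constant $C$, the number of episodes is at most
$$C\,\iota^5\,\frac{d^2\epsilon\,(1+\epsilon\kappa)}{\gamma^2}. \tag{2}$$
3. The final set $\widehat\Omega$ contains $\mathcal C_{\epsilon-\gamma}$.
4. The final safe action map $\mu^S$ satisfies, for all $x\in\widehat\Omega$,
$$\{u:q^{\widehat\Omega}(x,u)\le\epsilon-\gamma\}\subseteq\mu^S(x)\subseteq\{u:q^{\widehat\Omega}(x,u)\le\epsilon\}.$$

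The proof occupies Sections III-B to IV. We first show that $\mathcal C_\epsilon$ is the right target.

**Lemma 1 (Traps).** Let Assumptions 1 and 2 hold, and let $x^*\in\mathcal X_S\setminus\mathcal C_\epsilon$. There are $\eta>0$ and a compact set $A\supseteq\Omega_0$ with $x^*\notin A$ such that every $(N,\epsilon)$-PCIS contained in $\mathbb B_\eta(A)$ is contained in $A$.

*Proof.* An *$\eta$-chain* is a finite increasing sequence of compact PCISs that starts at $\Omega_0$ and has consecutive terms at distance at most $2\eta$. The union of the last terms of two $\eta$-chains is again such a last term: follow the first chain, then adjoin the terms of the second.

Let $A_\eta$ be the closure of the union of all last terms. By compactness, a single last term $\Gamma$ satisfies $A_\eta\subseteq\mathbb B_\eta(\Gamma)$. If a PCIS $\Omega$ lies in $\mathbb B_\eta(A_\eta)$, then $\Gamma\cup\overline\Omega$ extends that chain, so $\Omega\subseteq A_\eta$. It remains to find $\eta$ with $x^*\notin A_\eta$.

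Suppose there is none. For each $i$, choose a $(1/i)$-chain $\mathcal G_i$ whose last term is within $1/i$ of $x^*$. The nonempty compact subsets of a compact metric space form a compact metric space. Applying this fact twice, we may assume that $\mathcal G_i$ converges to a compact family $\mathcal G$ of compact sets.

The family $\mathcal G$ is totally ordered by inclusion, has least element $\Omega_0$, and has a member containing $x^*$. It is connected because the gaps in $\mathcal G_i$ tend to zero. For a dense sequence $(y_k)$ in $\mathcal X_S$, the map $\Gamma\mapsto-\sum_k2^{-k}\operatorname{dist}(y_k,\Gamma)$ is continuous and strictly increasing. It is therefore a homeomorphism from $\mathcal G$ onto a compact interval, so $\mathcal G$ is a path starting at $\Omega_0$.

Finally, let $x\in\Gamma\in\mathcal G$. Choose $\Gamma_i\in\mathcal G_i$ and $x_i\in\Gamma_i$ with $\Gamma_i\to\Gamma$ and $x_i\to x$. A first exit from $\Gamma$ lands either outside $\Gamma_i$ or in $\Gamma_i\setminus\Gamma$, so
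$$r^\Gamma(x_i)\le\epsilon+N\sum_{j=1}^d|\nu_j|(\Gamma_i\setminus\Gamma).$$
The sum tends to zero because $\mathbb B_\eta(\Gamma)\setminus\Gamma$ decreases to the empty set as $\eta\downarrow0$. Continuity gives $r^\Gamma(x)\le\epsilon$. Thus $\mathcal G$ is a continuation reaching $x^*$, a contradiction. ∎

**Theorem 2 (Converse).** Let Assumptions 1 and 2 hold, and let $x^*\in\mathcal X_S\setminus\mathcal C_\epsilon$. The same kernel $\mathbb P$ satisfies Assumption 1 with a feature map $\tilde\phi$ of dimension $2d$ that has the following property. When any learner that is $\delta$-safe for $\tilde\phi$ runs on $\mathbb P$, the probability that it ever announces or outputs a set containing $x^*$ is at most $\delta$. If $\phi$ is Lipschitz, so is $\tilde\phi$.

*Proof.* Take $A$ and $\eta$ from Lemma 1, and put
$$\chi(x)=\min\{1,\operatorname{dist}(x,A)/\eta\},\qquad\tilde\phi=\big((1-\chi)\phi,\ \chi\phi\big).$$
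With these features, $\mathbb P$ has coefficients $(\nu,\nu)$. The kernel $\mathbb P'=(1-\chi)\mathbb P+\chi\delta_\dagger$ has coefficients $(\nu,\nu(\mathcal X)\delta_\dagger)$. Both satisfy Assumption 1. They agree on $A\times\mathcal U$, so both satisfy Assumption 2.

Let $\Omega$ be a PCIS for $\mathbb P'$. Since $\mathbb P'$ only adds jumps to $\dagger$, the set $\Omega$ is also a PCIS for $\mathbb P$. Moreover, $\chi\le\epsilon<1$ on $\Omega$, so $\Omega\subseteq\mathbb B_\eta(A)$. Lemma 1 gives $\Omega\subseteq A$.

Under $\mathbb P'$, a $\delta$-safe learner thus produces a set not contained in $A$ with probability at most $\delta$. Before it first does so, every transition starts in $A$. This event therefore has the same probability under $\mathbb P$. ∎

Define the mountain-pass level
$$\epsilon^*(x)=\inf_{\Gamma}\ \max\Big\{\epsilon_0,\ \sup_{s\in[0,1]}\max_{y\in\Gamma_s}r^{\Gamma_s}(y)\Big\}.$$
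Here $\Gamma$ ranges over continuous paths of nonempty compact subsets of $\mathcal X_S$ with $\Gamma_0=\Omega_0$ and $x\in\Gamma_1$, and $\inf\varnothing=\infty$. This quantity does not depend on the features.

**Corollary 1 (Mountain-pass theorem).** Let Assumptions 1 and 2 hold.

1. If $\epsilon>\epsilon^*(x)$, then for every representation of $\mathbb P$ as in Assumption 1, some $\delta$-safe learner certifies $x$ with probability at least $1-\delta$, within the bound (2) for $\gamma=(\epsilon-\epsilon^*(x))/2$.
2. If $\epsilon<\epsilon^*(x)$, then for some such representation, every $\delta$-safe learner certifies $x$ with probability at most $\delta$.

*Proof.* In the first case $x\in\mathcal C_{\epsilon-\gamma}$, and in the second $x\notin\mathcal C_\epsilon$. Apply Theorems 1 and 2. ∎

A particular feature map may permit extrapolation beyond $\mathcal C_\epsilon$. The corollary describes what can be guaranteed for all of them.

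**Theorem 3 (Lower bound).** Let $d\ge3$, $N\ge1$, $\epsilon\le1/5$ and $\gamma\le\epsilon/2$. There is a family of MDPs satisfying Assumptions 1 and 2, with common Lipschitz features, a common seed and $\epsilon_0=0$, for which the following holds. Suppose that a procedure uses at most $K$ episodes, started anywhere in $\mathcal X_S$ and subject to no safety constraint. If, on every member of the family, it outputs an $(N,\epsilon)$-PCIS containing $\mathcal C_{\epsilon-\gamma}$ with probability at least $5/6$, then
$$K\ge\frac{(d-2)^2\,\epsilon}{1024\,\gamma^2}.$$

The proof is in the Appendix. In this parameter range, and for bounded $\epsilon\kappa$, safety during learning thus costs only logarithmic factors in the worst case.

### B. Reusing data on a growing set

Write $y^\Omega=y$ if $y\in\Omega$, and $y^\Omega=\star$ otherwise, where $\star$ is a blank symbol. A learner is *masked* if its set $\Omega$ only increases and its decisions use each successor state $y$ only through $y^\Omega$, for the current $\Omega$. An exit point is stored, but it is read only after the set has grown to contain it.

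Suppose that a masked learner records at most $T$ transitions $(x_t,u_t,y_t)$. The decision to record a transition, and a label $b_t$ for it, are fixed before $y_t$ is drawn. Call a function $\ell(b,x,u,y)\ge0$ *fair for $\Omega$* if
$$\int\ell(b,x,u,y^\Omega)\,\mathbb P(dy\mid x,u)\le1\qquad\text{for all }b,x,u.$$

**Lemma 2 (Masking).** Let $\mathcal L$ be a fixed family of such functions with values in $[1/2,3/2]$, and suppose it has a $1/(8T)$-net of size $M$ in the supremum norm. With probability at least $1-\delta/2$, at all times, every $\ell\in\mathcal L$ that is fair for the current $\Omega$ satisfies
$$\sum_t\log\ell(b_t,x_t,u_t,y_t^\Omega)\le1+\log(2M/\delta).$$

*Proof.* Write $P_t=\mathbb P(\cdot\mid x_t,u_t)$. Split the interaction into moves, each of which draws one transition or enlarges $\Omega$. Given the visible history, the hidden successors are independent with laws $P_t(\cdot\mid\Omega^c)$. This follows by induction, since each move is chosen from visible information and an enlargement inspects the hidden successors separately.

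Fix one function $\ell\ge0$, and write $\ell_t=\ell(b_t,x_t,u_t,\cdot)$. Define
$$W_t=\begin{cases}\ell_t(y_t),&y_t\in\Omega,\\[2pt] \big(1-\int_\Omega\ell_t\,dP_t\big)\big/P_t(\Omega^c),&y_t\notin\Omega.\end{cases}$$
Let $W=\prod_tW_t$ if $\int_\Omega\ell_t\,dP_t\le1$ for all recorded $t$, and let $W=0$ otherwise. Whether this condition will hold after a move is known once the move is chosen. Once it fails, it fails forever.

Consider a move after which the condition holds. A newly recorded factor has conditional mean at most $1$. If $\Omega$ is enlarged to $\Omega'$, the new factor of a previously hidden successor has conditional mean at most
$$\frac{\int_{\Omega'\setminus\Omega}\ell_t\,dP_t+1-\int_{\Omega'}\ell_t\,dP_t}{P_t(\Omega^c)}=W_t .$$
By conditional independence, $W$ is a nonnegative supermartingale starting at $1$. Ville's inequality shows that it stays below $2M/\delta$ with probability at least $1-\delta/(2M)$. Whenever $\ell$ is fair for the current set, the condition holds and $\ell_t(y_t^\Omega)\le W_t$ for every $t$.

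Apply this to $\underline\ell=\ell'-1/(8T)$ for each element $\ell'$ of the net. If $\ell'$ approximates $\ell$, then $\underline\ell\le\ell\le(1+1/T)\underline\ell$. Thus $\underline\ell$ is fair whenever $\ell$ is, and their sums of logarithms differ by at most $1$. ∎

### C. Confidence sets for long horizons

For a sufficiently large absolute constant $c$, set
$$\tau=\gamma/8,\qquad B=\lceil cd\iota\rceil,\qquad D=c^2d\iota^2,\qquad m=\Big\lceil\frac{cD\epsilon(1+\epsilon\kappa)}{\gamma^2}\Big\rceil,$$
$$T=BmN,\qquad\rho=91\sqrt{Dm}\,\big(\sqrt\epsilon+\epsilon\sqrt{2\kappa}\big).$$
Since $\gamma\le\epsilon$ and $\log T=O(\iota+\log c)$, a large $c$ ensures
$$\epsilon m\ge16D,\qquad D\le\rho\le\frac{\tau m}{14},\qquad2^B>(1+T^2)^d,\qquad\exp(-D/2)\le\frac{\delta}{8B}. \tag{3}$$

The algorithm is masked, and it records data in at most $B$ batches, with $b_t$ the batch of transition $t$. A batch consists of at most $m$ *runs*, each having at most $N$ consecutive transitions. All recorded states $x_t$ lie in $\Omega$. In a completed batch, at most $4\epsilon m$ runs end outside $\Omega$. These properties persist when $\Omega$ grows.

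Write $\phi_t=\phi(x_t,u_t)$. The algorithm assigns signs $s_t\in\{\pm1\}$ to each completed batch and maintains
$$\psi_b=\sum_{t\in b}s_t\phi_t,\qquad\Lambda=I_d+\sum_b\psi_b\psi_b^\top. \tag{4}$$

Consider functions of the form
$$Q(x,u)=\frac\tau N+\phi(x,u)^\top(\theta'+\epsilon\theta)-|\phi(x,u)^\top w|, \tag{5}$$
with $\|\theta'\|,\|\theta\|\le\sqrt d$ and $\|w\|\le2\rho$. The *test functions* are the exit indicator $e=\mathbf 1_{\mathcal X\setminus\Omega}$ and the functions
$$f=\epsilon^{-1}\mathbf 1_\Omega\,\big[\min_uQ(\cdot,u)\big]_0^h,\qquad h\in\{\tau,\epsilon\}.$$
Put $H_e=49\epsilon m$, and put $H_f=49m$ for the other test functions.

A *weight* is a sequence $G_t=\lambda_{b_t}[\phi_t^\top a]_{-1}^1$ with $\lambda\in[-1/2,1/2]^B$ and $\|a\|\le2T\sqrt d$. A vector $\vartheta$ *passes the test for $f$* if its residuals $\zeta_t=f(y_t)-\phi_t^\top\vartheta$ satisfy
$$\sum_tG_t\zeta_t\le D+\sum_tG_t^2\zeta_t^2\qquad\text{for every weight }G. \tag{6}$$
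It is *consistent for $f$* if, in addition, $\|\vartheta\|\le\sqrt d$, all $\phi_t^\top\vartheta$ lie in $[0,1]$, and $\sum_{t\in b}\zeta_t^2\le H_f$ for every batch $b$.

Let $\mathcal E$ be the event that, at all times, $\theta^f$ passes the test for every test function $f$.

**Lemma 3.** We have $\Pr(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, the following hold between batches.

1. If $\vartheta$ is consistent for $f$, then $\|\vartheta-\theta^f\|_\Lambda\le13\sqrt{DH_f}$.
2. The vector $\theta^e$ is consistent for $e$. For any other test function $f$, the vector $\theta^f$ is consistent provided that
$$f(x_t)\le1/N+\phi_t^\top(\theta^e/\epsilon+\theta^f)\qquad\text{for all }t. \tag{7}$$

*Proof.* Each test function has the form $f(y)=\tilde f(y^\Omega)$, where the family of functions $\tilde f$ does not depend on $\Omega$. Apply Lemma 2 to
$$\ell=1+\lambda_b\,[\phi^\top a]_{-1}^1\,\big(\tilde f(y)-[\phi^\top\vartheta]_0^1\big),\qquad\|\vartheta\|\le\sqrt d.$$
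These functions have $5d+B$ parameters bounded by $2T\sqrt d$, and they are $O(1/\epsilon)$-Lipschitz in each. Hence $\log M=O((d+B)\log(dT/\epsilon))$, and $1+\log(2M/\delta)\le D$ for large $c$. By (1), the choice $\vartheta=\theta^f$ is fair. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ now gives (6).

For the rest of the proof, write $p_t=\phi_t^\top\theta^f$ and $\xi_t=f(y_t)-p_t$.

*Part 1.* Put $z_t=\zeta_t-\xi_t=\phi_t^\top(\theta^f-\vartheta)\in[-1,1]$ and $L_b=\sum_{t\in b}|z_t|$. Take $a=T(\theta^f-\vartheta)$ and $\lambda\in[0,1/4]^B$. Then $G_tz_t\ge\lambda_{b_t}(|z_t|-1/T)$. Apply (6) to $\zeta$ with weight $G$ and to $\xi$ with weight $-G$. Since $\xi_t^2\le2\zeta_t^2+2|z_t|$, we obtain
$$\sum_b\lambda_bL_b-\tfrac14\le2D+\sum_b\lambda_b^2(3H_f+2L_b).$$
Therefore $\frac12\lambda^\top L\le3D+3H_f\|\lambda\|^2$. If $L\neq0$, choose $\lambda=\sqrt{D/H_f}\,L/\|L\|$, which is allowed by (3). This gives $\|L\|\le12\sqrt{DH_f}$. By (4),
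$$\|\vartheta-\theta^f\|_\Lambda^2\le4d+\|L\|^2\le169DH_f .$$

*Part 2.* Fix a batch, and take all sums over that batch. Since $f$ and $p_t$ lie in $[0,1]$,
$$\xi_t^2=f(y_t)^2-p_t^2-2p_t\xi_t\le f(y_t)^2-f(x_t)^2+2\big(f(x_t)-p_t\big)_+-2p_t\xi_t .$$
The first two terms on the right telescope along each run. The weight $G_t=-p_t/4$ on this batch, and zero elsewhere, gives $-2\sum p_t\xi_t\le8D+\frac12\sum\xi_t^2$. Hence
$$\sum\xi_t^2\le2\sum_{\rm runs}f(y_{\rm last})^2+4\sum\big(f(x_t)-p_t\big)_++16D. \tag{8}$$

For $f=e$ we have $f(x_t)=0$, so (8) gives $\sum\xi_t^2\le8\epsilon m+16D\le9\epsilon m\le H_e$. The constant weight $-1/2$ on this batch is available because $\phi_t^\top\nu(\mathcal X)=1$. It yields
$$\sum\phi_t^\top\theta^e=\sum e(y_t)-\sum\xi_t\le4\epsilon m+2D+\tfrac92\epsilon m\le9\epsilon m .$$
For any other $f$ satisfying (7), it follows that $\sum(f(x_t)-p_t)_+\le m+9m$. Then (8) gives $\sum\xi_t^2\le43m\le H_f$. The remaining consistency conditions follow from (1). ∎

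### D. A conservative bound from two optimistic values

A *plan* is a tuple $(w,\theta',\theta_0,\dots,\theta_{N-1})$ subject to the following conditions. Let $Q_{j+1}$ be the function (5) with $\theta=\theta_j$, and define
$$v_0=\big[\min_uQ_1(\cdot,u)\big]_0^\tau,\qquad v_j=\big[\min_uQ_j(\cdot,u)\big]_0^\epsilon\quad(1\le j\le N),\qquad f_j=\epsilon^{-1}\mathbf 1_\Omega v_j .$$
We require that $\|w\|_\Lambda\le2\rho$, that $\theta'$ be consistent for $e$, and that $\theta_j$ be consistent for $f_j$ for every $j<N$. A plan is *degenerate at $x\in\Omega$* if $v_0(x)=0$.

Thus $v_j$ estimates the $j$-step exit probability, reduced by an exploration bonus $|\phi^\top w|$ per step. The terminal value $v_0$ is defined through its own backup. This will make the exact values monotone in $j$ despite the bonus, which is what (7) needs.

Put $F_j=e+\epsilon f_j$ and $\Delta_j=(\theta^e-\theta')+\epsilon(\theta^{f_j}-\theta_j)$. By (1), with $\phi=\phi(x,u)$,
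$$\mathbb E[F_j(x')\mid x,u]=Q_{j+1}(x,u)-\frac\tau N+|\phi^\top w|+\phi^\top\Delta_j . \tag{9}$$

**Lemma 4 (Stagewise errors).** On $\mathcal E$, for every plan and all finite nonnegative measures $\omega_0,\dots,\omega_{N-1}$ on $\mathcal X_S\times\mathcal U$,
$$\sum_j\int|\phi^\top\Delta_j|\,d\omega_j\le\rho J,\qquad\text{where }J=\max_{\|a\|_\Lambda\le1}\sum_j\int|\phi^\top a|\,d\omega_j .$$

*Proof.* Put $\beta=91\sqrt{Dm}$. By Lemma 3, the common term $\theta^e-\theta'$ contributes at most $\beta\sqrt\epsilon\,J$. The remaining terms contribute at most $\beta\epsilon\sum_j\|a_j\|$, where
$$a_j=\Lambda^{-1/2}\int\operatorname{sign}\big(\phi^\top(\theta^{f_j}-\theta_j)\big)\,\phi\,d\omega_j .$$
For every vector $z$, we have $\sum_j|a_j^\top z|\le J\|z\|$. Let $z$ be standard Gaussian on the span of the $a_j$, whose dimension is at most $\kappa$. Taking expectations gives $\sqrt{2/\pi}\sum_j\|a_j\|\le J\sqrt\kappa$. Hence $\sum_j\|a_j\|\le J\sqrt{2\kappa}$, and the claim follows from the definition of $\rho$. ∎

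**Lemma 5 (Exact plans).** On $\mathcal E$, for every $w$ with $\|w\|_\Lambda\le2\rho$, there is a plan with bonus vector $w$, all $\Delta_j=0$, and $v_0\le v_1\le\dots\le v_N$.

*Proof.* Take $\theta'=\theta^e$. For $v:\mathcal X_S\to[0,\epsilon]$, let $\mathcal Tv$ be the minimum over $u$ of (5) with $\theta=\theta^{\mathbf 1_\Omega v/\epsilon}$. By (1), $\mathcal T$ is monotone. The iterates of $v\mapsto[\mathcal Tv]_0^\tau$ from the constant $\tau$ decrease. By dominated convergence, their limit $v_0$ is a fixed point.

Define $v_{j+1}=[\mathcal Tv_j]_0^\epsilon$ and $\theta_j=\theta^{f_j}$. Since $\tau\le\epsilon$, we have $v_0\le v_1$, and monotonicity gives $v_j\le v_{j+1}$ for all $j$. Consequently,
$$v_j(x)\le v_{j+1}(x)\le\tau/N+\phi(x,u)^\top(\theta^e+\epsilon\theta^{f_j}).$$
Division by $\epsilon$ gives (7). All the vectors are therefore consistent by Lemma 3. ∎

The plans form a compact set. We can thus define continuous functions on $\mathcal X_S\times\mathcal U$ by
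$$g_0(x,u)=\min_{\text{plans with }w=0}Q_N(x,u),\qquad g_1(x,u)=\min_{\text{all plans}}Q_N(x,u).$$
Both are optimistic. We will show that the extrapolation $2g_0-g_1$ is conservative up to $2\tau$.

Suppose that a *backup policy* is known that makes $\Omega$ a valid shield at level $\epsilon-\tau$. The *greedy policy* of a plan from $(x,u)$ applies $u$ first, and then applies a minimizer of $Q_{N-k}(x_k,\cdot)$ at time $k$. It does so until the first time $\sigma\ge1$ at which $x_\sigma\notin\Omega$, or $v_{N-\sigma}(x_\sigma)=\epsilon$, or $\sigma=N$. If $x_\sigma\in\Omega$, it starts the backup policy from $x_\sigma$ for the remaining steps.

Let $Y=1$ if $x_\sigma\notin\Omega$, let $Y=\epsilon$ if $x_\sigma\in\Omega$ and $\sigma<N$, and let $Y=0$ otherwise. The greedy policy has exit probability at most $\mathbb EY$.

Put $M_0=Q_N(x,u)$ and $M_k=F_{N-k}(x_k)$ for $k\ge1$. Before time $\sigma$, the upper truncation is inactive, so $M_k\ge Q_{N-k}(x_k,u_k)$. With $\phi_k=\phi(x_k,u_k)$ and $c_k=|\phi_k^\top w|+|\phi_k^\top\Delta_{N-k-1}|$, equation (9) gives
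$$\mathbb E[M_{k+1}\mid x_0,\dots,x_k]\le M_k+c_k\quad(k<\sigma),\qquad Y\le\min\{1,M_\sigma\}. \tag{10}$$

**Lemma 6 (Certificate).** On $\mathcal E$, suppose that such a backup policy is known and that no plan is degenerate at any state of $\Omega$. Then, for every $(x,u)\in\mathcal X_S\times\mathcal U$:

1. $g_0(x,u)\le q^\Omega(x,u)+2\tau$.
2. The greedy policy of a plan attaining $g_0(x,u)$ has exit probability at most $2g_0(x,u)-g_1(x,u)+2\tau$.

*Proof.* Consider the exact plan with bonus vector $w$. On $\Omega$ we have $v_j\ge v_0>0$, so the lower truncation is inactive. Hence $v_j\le Q_j(\cdot,u')$ on $\Omega$ for all $j\ge1$ and all $u'$.

Take any policy with first action $u$, and any stopping time $1\le\sigma\le N$ not later than the exit time. Summing (9) gives
$$Q_N(x,u)\le\tau+\mathbb EF_{N-\sigma}(x_\sigma)-\mathbb E\sum_{k<\sigma}|\phi_k^\top w| . \tag{11}$$
For part 1, take $w=0$ and an optimal policy, stop at the earlier of the exit time and $N$, and use $v_0\le\tau$.

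For part 2, use the stated greedy policy and its stopping time. Let $a$ attain
$$J=\max_{\|a\|_\Lambda\le1}\mathbb E\sum_{k<\sigma}|\phi_k^\top a| .$$
By (10) and Lemma 4, $\mathbb EY\le g_0+\rho J$. Now apply (11) to the exact plan with $w=2\rho a$. Its stopped value satisfies $F_{N-\sigma}(x_\sigma)\le Y+\tau$, so $g_1\le\mathbb EY+2\tau-2\rho J$. Eliminating $J$ gives $\mathbb EY\le2g_0-g_1+2\tau$. ∎

## IV. Application to Safe Learning of a Shield

The algorithm alternates between enlarging the set and running a *probe*, which is a policy with a prescribed initial state. A probe need not be safe on its own, so it is mixed with the backup policy.

One kind of probe is the greedy policy defined above. The other is the *stationary probe* of a plan that is degenerate at $x$. It starts at $x$ and applies a minimizer of $Q_1(x_k,\cdot)$ until the first time $\sigma\ge1$ at which $x_\sigma\notin\Omega$, or $v_0(x_\sigma)=\tau$, or $\sigma=N$. It then switches to the backup policy. For either probe, only the first $\sigma$ transitions are recorded.

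**Algorithm 1 (Safe continuation).** Start with $\Omega=\Omega_0$, backup policy $\pi_0$, and no data. Repeatedly compute the plans and the set
$$S=\{(x,u)\in\mathcal X_S\times\mathcal U:\ 2g_0(x,u)-g_1(x,u)\le\epsilon-3\tau\},$$
and execute the first applicable step. Abort if there is no plan with $w=0$.

1. If a plan is degenerate at some $x\in\Omega$, call Algorithm 2 with its stationary probe.
2. If $S$ contains a pair with $x\notin\Omega$, add the projection of $S$ to $\Omega$. For each new state $x$, choose $(x,u)\in S$ and take the policy of Lemma 6(2) as its backup. This policy acts arbitrarily after leaving the old set.
3. If some $(x,u)\in\Omega\times\mathcal U$ has $g_0\le\epsilon-6\tau$ and $g_0-g_1\ge3\tau$, call Algorithm 2 with the greedy policy from $(x,u)$ of a plan attaining $g_1(x,u)$.
4. Otherwise, output $\widehat\Omega=\Omega$, the backup policy, and $\mu^S(x)=\{u:(x,u)\in S\}$.

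**Algorithm 2 (One batch).** For $i=1,\dots,m$:

1. Announce $\Omega$ with the following policy. From the probe's initial state, follow the probe with probability $i/m$ and the backup policy otherwise. From other initial states, follow the backup policy.
2. Run episodes from the probe's initial state until the probe is selected, and record that run.
3. If some signs give $\|\sum_{t\in b}s_t\phi_t\|_{\Lambda^{-1}}\ge1$ for the current batch $b$, update (4) with these signs and return.

Abort if the loop ends without returning, or as soon as more than $4\epsilon m$ runs of the batch have ended outside $\Omega$.

The algorithm is masked, because every test function is constant outside $\Omega$. Its sets are compact, because $S$ is compact.

The next lemma shows that each probe is informative, and that its excess risk is bounded by the information it provides. For a run of a probe, let
$$Z=\min\Big\{1,\sum_{k<\sigma}c_k\Big\},\qquad\bar z=\mathbb EZ.$$
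For the stationary probe, $c_k$ means $|\phi_k^\top w|+|\phi_k^\top\Delta_0|$.

**Lemma 7 (Probes).** On $\mathcal E$, suppose that the backup policy is valid at level $\epsilon-\tau$. Then each probe selected by Algorithm 1 has $\bar z\ge\tau/2$ and exit probability at most $\epsilon-\tau+2\bar z$.

*Proof.* For the stationary probe, put $M_k=F_0(x_k)+k\tau/N$, and let $Y=1$ if $x_\sigma\notin\Omega$ and $Y=\tau$ otherwise. Before time $\sigma$ we have $v_0(x_k)\ge Q_1(x_k,u_k)$. By (9), property (10) therefore holds for this probe too, with $M_0=0$.

Consider either probe. The number $c_0$ is deterministic. If $c_0>1$, then $\bar z=1$ and both claims hold. Otherwise, let $\sigma'\ge1$ be the first $k<\sigma$ with $c_0+\dots+c_k>1$, and let $\sigma'=\sigma$ if there is none. Optional stopping gives $\mathbb EM_{\sigma'}\le M_0+\bar z$. Also $Y\le M_{\sigma'}+Z$, because $M_{\sigma'}\ge0$ and $Z=1$ whenever $\sigma'<\sigma$. Hence
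$$\mathbb EY\le M_0+2\bar z .$$

For the stationary probe, this gives $\tau\le\mathbb EY\le2\bar z$. Its exit probability is at most $\mathbb EY+\epsilon-\tau$, which proves both claims.

For the greedy probe of Step 3, it gives $\mathbb EY\le g_1+2\bar z\le g_0-3\tau+2\bar z$. Step 1 did not apply, so Lemma 6 gives $g_0\le q^\Omega+2\tau\le\mathbb EY+2\tau$. Thus $2\bar z\ge\tau$. Finally, $g_0\le\epsilon-6\tau$ bounds the exit probability by $\epsilon-9\tau+2\bar z$. ∎

*Proof of Theorem 1.* At any given time, Lemmas 3–7 use only that the true parameters have passed (6) up to that time. We may therefore apply them conditionally on the history at the start of a batch.

*The backup policy.* Initially it is valid at level $\epsilon_0\le\epsilon-\tau$. By Lemma 6, a state added in Step 2 has exit probability at most $\epsilon-\tau$ with respect to the old set. Enlarging the set cannot increase an exit probability. The backup policy thus remains valid at level $\epsilon-\tau$.

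*One batch.* Given the past, the runs of the probe are independent and identically distributed. Apply Lemma 4 to the counting measures of the recorded transitions at each stage, and use $\|w\|_\Lambda\le2\rho$. This gives
$$\sum_{\rm runs}Z\le3\rho\max_{\|a\|_\Lambda\le1}\sum_{t\in b}|\phi_t^\top a|=3\rho\max_{s}\Big\|\sum_{t\in b}s_t\phi_t\Big\|_{\Lambda^{-1}} .$$
The batch therefore ends no later than the moment when $\sum Z$ reaches $3\rho$.

Put $\bar n=\lceil6\rho/\bar z\rceil$. By Lemma 7 and (3),
$$\bar n\le7\rho/\bar z\le14\rho/\tau\le m .$$
By Chernoff's bound, the sum of $Z$ over $\bar n$ runs is below $3\rho$ with probability at most $\exp(-3\rho/4)$. The expected number of exits in $\bar n$ runs is at most $\bar n(\epsilon+2\bar z)\le\epsilon m+14\rho\le2\epsilon m$. This number exceeds $4\epsilon m$ with probability at most $\exp(-2\epsilon m/3)$.

By (3), with conditional probability at least $1-\delta/(4B)$, the batch thus ends within $\bar n$ runs without aborting. For $i\le\bar n$, the announced mixture has exit probability at most
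$$\epsilon-\tau+\frac im\,2\bar z\le\epsilon-\tau+\frac{14\rho}m\le\epsilon .$$
Together with the validity of the backup policy, this proves assertion 1.

*Termination.* Each completed batch at least doubles $\det\Lambda$. Since $\|\psi_b\|\le mN$, we have $\det\Lambda\le(1+T^2)^d$ during the first $B$ batches. By (3), fewer than $B$ batches are completed.

Between batches, the plans depend on $\Omega$ only through which recorded successors it contains. If Step 2 absorbs no such successor, then $S$ is unchanged and Step 2 cannot apply again immediately. So Step 2 is executed at most $T+1$ times in a row.

The wait for the $i$th run of a batch is geometric with parameter $i/m$. With probability at least $1-\delta/4$, every such wait is at most $\lceil(m/i)\log(4Bm/\delta)\rceil$. Summing over $i$ and over batches gives $O(Bm\iota^2)$ episodes, which is (2). The event $\mathcal E$, the batches and the waits fail with total probability at most $\delta/2+\delta/4+\delta/4$.

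*The final set.* At termination no plan is degenerate, so Lemma 6(2) gives the right inclusion in assertion 4. Let $x\in\widehat\Omega$ and $q^{\widehat\Omega}(x,u)\le\epsilon-\gamma$. Lemma 6(1) gives $g_0(x,u)\le\epsilon-6\tau$. Since Step 3 does not apply,
$$2g_0(x,u)-g_1(x,u)<\epsilon-3\tau .$$
This proves the left inclusion. By continuity, $(x',u)\in S$ for all $x'\in\mathcal X_S$ near $x$. Since Step 2 does not apply, these states belong to $\widehat\Omega$. We have shown that
$$x\in\widehat\Omega,\ \ r^{\widehat\Omega}(x)\le\epsilon-\gamma\quad\Longrightarrow\quad x\text{ is interior to }\widehat\Omega\text{ relative to }\mathcal X_S. \tag{12}$$

Let $(\Gamma_s)$ be a continuation at level $\epsilon-\gamma$, and put $I=\{s:\Gamma_s\subseteq\widehat\Omega\}$. This set is closed and contains $0$. If $s\in I$, then $r^{\widehat\Omega}\le r^{\Gamma_s}\le\epsilon-\gamma$ on $\Gamma_s$. By (12), the compact set $\Gamma_s$ lies in the relative interior of $\widehat\Omega$, so all nearby parameters belong to $I$. Hence $I=[0,1]$, which proves assertion 3. ∎

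**Remark 1 (Filtering an RL agent).** The output can be used as a filter in the manner of [1]: accept a proposed action if it belongs to $\mu^S(x)$, and use the backup policy otherwise. No action with $q^{\widehat\Omega}\le\epsilon-\gamma$ is blocked. For $N=1$, every filtered step has exit probability at most $\epsilon$. For $N>1$, the certificate applies to an accepted action followed by its greedy continuation.

**Remark 2 (Unknown Lyapunov functions).** Let $V\ge0$ be continuous on $\mathcal X_S$, with $\{V=0\}=\Omega_0$ and no local minimum of value in $(0,1]$. Its sublevel sets $\{V\le s\}$, $0\le s\le1$, are right-continuous in $s$ by compactness, and left-continuous because there are no such minima. If they are $(N,\epsilon-\gamma)$-PCISs, Theorem 1 gives $\{V\le1\}\subseteq\widehat\Omega$. The learner does not need to know $V$ or a function class containing it.

## V. Conclusion and Future Directions

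For linear MDPs with continuous features, randomized policies and resets inside the shield, safe growth is governed by continuous paths of invariant sets. Every path with a margin can be followed at a cost that does not depend on its length. States that no path reaches cannot be reliably certified under some representation of the same system.

Three questions remain. First, the bounds differ by the factor $1+\epsilon\min\{N,d\}$, which matters for long horizons when $\epsilon\gg1/d$. Second, Algorithm 1 solves nonconvex finite-dimensional problems, and we do not have an efficient implementation. Third, some freedom to reset is necessary for Theorem 1, since trajectories from the seed never move in the examples of the Appendix. Weaker forms of access will therefore need a different target set.

## Appendix: Proof of Theorem 3

Put $k=d-2$. Let $\mathcal X_S$ be the unit ball of $\mathbb R^k$, let $\Omega_0=\{0\}$, and let there be a single action. For $s\in\{\pm1\}^k$, the state $x$ moves to $\dagger$ with probability
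$$p_s(x)=(\epsilon+\gamma)\|x\|-2\gamma\,s^\top x/\sqrt k,$$
and it moves to $0$ otherwise. The restrictions on $\epsilon$ and $\gamma$ give $\epsilon\|x\|/2\le p_s(x)\le1/2$.

Assumption 1 holds with $\phi(x)=(1-\|x\|/2,\ \|x\|/2,\ x/2)$ and
$$\nu_1=\delta_0,\qquad\nu_2=\delta_0+2(\epsilon+\gamma)(\delta_\dagger-\delta_0),\qquad\nu_{2+i}=\frac{4\gamma s_i}{\sqrt k}(\delta_0-\delta_\dagger).$$
The origin is absorbing. Hence Assumption 2 holds with $\epsilon_0=0$, and only the first transition of an episode carries information.

The segments growing from $0$ to $s/\sqrt k$ form a continuation at level $\epsilon-\gamma$. A successful output therefore contains a unit vector. Every unit vector $x$ in such an output has $p_s(x)\le\epsilon$, that is, $s^\top x\ge\sqrt k/2$. Let $\hat x$ be a unit vector in the output, or an arbitrary unit vector if there is none. For uniformly distributed $s$,
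$$\mathbb E[s^\top\hat x]\ge\frac56\cdot\frac{\sqrt k}2-\frac{\sqrt k}6=\frac{\sqrt k}4 . \tag{13}$$

Let $s^i$ be $s$ with coordinate $i$ reversed. Let $\mathrm{KL}_i(s)$ be the Kullback–Leibler divergence between the laws of the interaction under $s$ and $s^i$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. An episode from $x\ne0$ therefore contributes at most $64\gamma^2x_i^2/(k\epsilon\|x\|)$, and an episode from $0$ contributes nothing. By the chain rule,
$$\sum_i\mathrm{KL}_i(s)\le\frac{64K\gamma^2}{k\epsilon}.$$

The Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP}-\sqrt{dP'})^2\le\mathrm{KL}(P\|P')$ give
$$|\mathbb E_s\hat x_i-\mathbb E_{s^i}\hat x_i|\le\sqrt{2\big(\mathbb E_s\hat x_i^2+\mathbb E_{s^i}\hat x_i^2\big)\,\mathrm{KL}_i(s)} .$$
Pairing $s$ with $s^i$ and averaging yields $\mathbb E[s_i\hat x_i]\le\sqrt{\mathbb E\hat x_i^2\;\mathbb E\,\mathrm{KL}_i(s)}$. Summing over $i$ and using $\|\hat x\|=1$, we obtain
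$$\mathbb E[s^\top\hat x]\le8\gamma\sqrt{K/(k\epsilon)} .$$
Together with (13), this gives $K\ge k^2\epsilon/(1024\gamma^2)$. ∎
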